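\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathbb V}
\newcommand{\F}{\mathscr F}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\cmt}[1]{\medskip\noindent{\it #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of a Convexity Criterion\\[3pt] for the Image of a Quadratic Map}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Dymarsky showed that the image of a definite quadratic map is convex below an explicit hyperplane, and is convex as a whole when that hyperplane lies at infinity. We give a one-page proof of this theorem. It applies Brouwer's fixed point theorem to an explicit vector field and then completes a square. No information about the boundary of the image is needed. The same method gives the companion criteria for the image of a ball and for the joint numerical range. We also show that a dimension assumption, implicit in the original statement, is necessary in every nontrivial case.
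\end{abstract}

\tableofcontents

\section{Introduction and Main Results}
\label{intro}

Let $\V$ be $\R^n$ or $\C^n$, and let $N$ be its real dimension. We study the quadratic map $f:\V\to\R^m$ with components
\begin{equation}
f_i(x)=x^*A_i\,x-v_i^*x-x^*v_i+f_i^0\ ,
\end{equation}
where the matrices $A_i$ are symmetric (hermitian), $v_i\in\V$ and $f_i^0\in\R$. For $c\in\R^m$ we write $c\cdot A=\sum c_iA_i$ and $c\cdot v=\sum c_iv_i$. The problem is to decide whether the image $\F(f)=f(\V)$, or a given part of it, is convex.

The classical results concern two or three quadratic functions \cite{Dines,Brickman,Polyak98}. For general $m$, Polyak \cite{Polyak} proved that a small ball around a regular point has a convex image. Dymarsky enlarged the admissible radius in \cite{Ball}, and obtained two criteria for the full image in \cite{Dym}. We number them as they are numbered there.

Fix a point $x_0\in\V$ and a matrix $A_+\succ0$, and put $|x|_+^2=x^*A_+x$. For $\epsilon>0$ define
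\begin{equation}
\lambda(c)=\min_{|x|_+=1}x^*(c\cdot A)x\ ,\qquad
P_\epsilon(c)=c\cdot A-\lambda(c)A_++\epsilon I\ .
\end{equation}
Both are continuous in $c$, and $P_\epsilon(c)\succ0$. The first criterion involves the quantity\footnote{A minimum over the empty set is $+\infty$. Reference \cite{Dym} has ordinary limits in \eqref{emax} and \eqref{zmax}. With upper limits we need not discuss their existence.}
\begin{equation}
\label{emax}
\begin{gathered}
\varepsilon_{\max}^2=\limsup_{\epsilon\to0^+}\ \min_{c\in\mathcal C'}
\left|P_\epsilon(c)^{-1}\,c\cdot(v-Ax_0)\right|_+^2\ ,\\
\mathcal C'=\{c\in\R^m:\ |c|=1,\ \lambda(c)\le0\}\ .
\end{gathered}
\end{equation}

\stmt{Proposition 1} The ball $|x-x_0|_+^2\le z$ has a convex image for every finite $z\le\varepsilon_{\max}^2$. In particular, $\F(f)$ is convex when $\varepsilon_{\max}=\infty$.

\medskip
The second criterion is the main theorem of \cite{Dym}. It assumes that $f$ is {\it definite}, meaning that $c_+\cdot A\succ0$ for some $c_+\in\R^m$, and uses the particular choice
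\begin{equation}
\label{choice}
A_+=c_+\cdot A\ ,\qquad x_0=A_+^{-1}(c_+\cdot v)\ ,\qquad z_0=c_+\cdot f(x_0)\ .
\end{equation}
Then $c_+\cdot f(x)=z_0+|x-x_0|_+^2$, so the image of a ball centered at $x_0$ is the part of $\F(f)$ below a hyperplane:
\begin{equation}
\begin{aligned}
\F(f,c_+,z)&:=\{f(x):\ |x-x_0|_+^2\le z\}\\
&\phantom{:}=\{y\in\F(f):\ c_+\cdot y\le z_0+z\}\ .
\end{aligned}
\end{equation}
The admissible height of this hyperplane is
\begin{equation}
\label{zmax}
\begin{gathered}
z_{\max}=\limsup_{\epsilon\to0^+}\ \min_{c\in\mathcal C}
\left|P_\epsilon(c)^{-1}\,c\cdot(v-Ax_0)\right|_+^2\ ,\\
\mathcal C=\{c\in\R^m:\ |c|=1,\ c\cdot c_+=0\}\ .
\end{gathered}
\end{equation}

\stmt{Proposition 2} Let $f$ be definite and $m\le N$. Then
\begin{equation}
\label{main}
\F(f,c_+,z_{\max})=\{y\in\Conv\F(f):\ c_+\cdot y\le z_0+z_{\max}\}\ ,
\end{equation}
where $\Conv$ denotes the convex hull. In particular this set is convex, and $\F(f)$ is convex when $z_{\max}=\infty$.

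\cmt{Comment 1} The assumption $m\le N$ is not printed in Proposition 2 of \cite{Dym}. It is, however, a hypothesis of the result of \cite{Ball} on which that proof rests, and a dimension condition appears when the criterion is quoted in \cite{DGVP}. Nothing is lost by imposing it. For $m>N$ the convexity claim is false, except when $z_{\max}=0$ and the set is a single point (section \ref{dimension}).

\cmt{Comment 2} The only earlier proof we know is divided between \cite{Ball} and \cite{Dym}, and follows the method developed in \cite{GJK,Sheriff} for homogeneous maps. It has four stages.
\begin{enumerate}
\item[(i)] A study of the equation for the Lagrange multiplier, including its degenerate case, shows that each $c\cdot f$, $c\in\mathcal C$, has a unique minimizer on the ellipsoid $|x-x_0|_+^2=z$.
\item[(ii)] These minimizers are shown to give an embedding of a sphere onto the boundary of the convex hull of the image of the ellipsoid.
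\item[(iii)] A retraction and a homology argument exclude holes in that image.
\item[(iv)] A second study of supporting hyperplanes assembles the convex slices, for different $z$, into a convex set.
\end{enumerate}
The recent general criterion for hidden convexity in \cite{CDRS} is in the same spirit. It takes a continuous family of global optimizers as its input, so such a family still has to be produced.

Our proof constructs no family of minimizers. Stages (i), (ii) and (iv) disappear, and (iii) is replaced by a direct use of Brouwer's theorem. The longer route also yields smoothness and strong convexity of the slices. These properties are not part of Proposition 2, and we do not reprove them.

\cmt{Comment 3} The threshold $z_{\max}$, the restriction to one ellipsoid, and the appeal to topology come from \cite{Ball,Dym}. Deducing convexity from a fixed point theorem is an old idea, see Kuhn \cite{Kuhn}. The lemma of section \ref{convexity} is a standard form of Brouwer's theorem, compare \cite{HS}. Identity \eqref{square} is the usual optimality certificate for the trust region problem \cite{MS}. Taking the residual $f(s)-y$ as a multiplier resembles the price adjustment in proofs of market equilibrium \cite{Gale}. Our contribution is the field \eqref{field}, which lets these tools act directly on the definition of $z_{\max}$.

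\medskip
Section \ref{convexity} contains the complete proof of Proposition 2, followed by that of Proposition 1. Section \ref{range} deduces the results of \cite{Dym} on the joint numerical range. Section \ref{edges} gives the form of the criterion that is used in applications. The examples of section \ref{examples} show why the statements are formulated as they are.

\section{Convexity of $\F(f)$}
\label{convexity}

Replacing $f(x)$ by $f(x_0+x)-f(x_0)$ replaces $v_i$ by $v_i-A_ix_0$. We may therefore assume that $x_0=0$ and $f(0)=0$. For $z>0$ let
\[
B=\{x\in\V:\ |x|_+^2\le z\}\ ,\qquad S=\{x\in\V:\ |x|_+^2=z\}\ .
\]
The one result we quote is Brouwer's theorem \cite{Brouwer}: a continuous map of a closed ball of a finite-dimensional real Euclidean space into itself has a fixed point.

\stmt{Lemma} If $W:B\to\V$ is continuous and has no zeros, then $W(s)=\mu A_+s$ for some $s\in S$ and $\mu>0$.

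\cmt{Proof} Take a fixed point of the map $x\mapsto\sqrt z\,A_+^{-1}W(x)/|A_+^{-1}W(x)|_+$, which sends $B$ into $S$. \done

\stmt{Proof of Proposition 2} In our coordinates $c_+\cdot v=0$ and $c_+\cdot f(x)=|x|_+^2$. Consider a finite convex combination with positive weights,
\begin{equation}
\label{combination}
y=\sum_jp_jf(x_j)\ ,\qquad z:=c_+\cdot y=\sum_jp_j|x_j|_+^2\le z_{\max}\ .
\end{equation}
We must show that $y\in\F(f)$. If $z=0$, then $y=f(0)$.

Let $0<z<z_{\max}$, and suppose that $\delta:=\min_{s\in S}|f(s)-y|$ is positive. Since $c_+\cdot f(s)=z=c_+\cdot y$ on $S$, the formula
\begin{equation}
\label{residual}
c(s)=\frac{f(s)-y}{|f(s)-y|}
\end{equation}
defines a continuous map $S\to\mathcal C$. By \eqref{zmax} there are arbitrarily small $\epsilon>0$ for which all the points $P_\epsilon(c)^{-1}c\cdot v$, $c\in\mathcal C$, lie outside $B$. So we can fix $\epsilon>0$ with
\begin{equation}
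\label{eps}
\epsilon\sum_jp_j|x_j|^2<\delta\ ,\qquad
P_\epsilon(c)\,x\ne c\cdot v\quad\text{for all } c\in\mathcal C,\ x\in B\ .
\end{equation}

Because $c_+\cdot v=0$, the real span of the $v_i$ has dimension at most $m-1<N$. Choose $u\in\V$ outside this span. For $s\in S$ and $c=c(s)$ put
\begin{equation}
\label{field}
W(ts)=
\begin{cases}
(1-2t)\,u+2t\;c\cdot v\ , & 0\le t\le\frac12\ ,\\[3pt]
c\cdot v-(2t-1)\,P_\epsilon(c)\,s\ , & \frac12\le t\le1\ .
\end{cases}
\end{equation}
The two lines agree at $t=\frac12$, and $W(ts)\to u$ uniformly as $t\to0$, so $W$ is a continuous field on $B$. It is nonzero for $t<\frac12$ by the choice of $u$, and for $t\ge\frac12$ by \eqref{eps} with $x=(2t-1)s$.

The lemma gives $s\in S$ and $\mu>0$ with $c\cdot v-P_\epsilon(c)s=\mu A_+s$, where $c=c(s)$. With $H=P_\epsilon(c)+\mu A_+$ and $\nu=\mu-\lambda(c)$, this says that
\begin{equation}
\label{H}
Hs=c\cdot v\ ,\qquad H=c\cdot A+\nu A_++\epsilon I\succ0\ .
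\end{equation}
Expanding the square and using \eqref{H}, we find for every $x\in\V$
\begin{equation}
\label{square}
\begin{aligned}
0&\le(x-s)^*H(x-s)\\
&=c\cdot\big(f(x)-f(s)\big)+\nu\big(|x|_+^2-|s|_+^2\big)+\epsilon\big(|x|^2-|s|^2\big)\ .
\end{aligned}
\end{equation}
Average this over $x=x_j$ with the weights $p_j$. The term with $\nu$ vanishes by \eqref{combination}, and $c\cdot(y-f(s))=-|f(s)-y|\le-\delta$. Hence
\begin{equation}
\label{contradiction}
0\le-\delta+\epsilon\sum_jp_j|x_j|^2\ ,
\end{equation}
contrary to \eqref{eps}. Thus $y\in f(S)$.

Finally let $0<z=z_{\max}$. For $0<\theta<1$ the case just proved applies to the convex combination $\theta y+(1-\theta)f(0)=\theta y$ and places it in the compact set $f(B)$. Letting $\theta\to1$ gives $y\in f(B)$. \done

\subsection{Image of an arbitrary ball}
\label{ball}

Here $x_0$ and $A_+$ need not have the form \eqref{choice}. We keep the normalization $x_0=0$, $f(0)=0$.

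\stmt{Proof of Proposition 1} Let $0<z<\varepsilon_{\max}^2$, and let $y=\sum p_jf(x_j)$ be a convex combination with all $x_j\in B$. Suppose that $\delta:=\min_{x\in B}|f(x)-y|>0$. Then \eqref{residual} defines a continuous unit vector $c(x)$ on all of $B$. By \eqref{emax} we can fix $\epsilon$ satisfying \eqref{eps} with $\mathcal C'$ in place of $\mathcal C$. Consider the continuous field
\[
W(x)=c\cdot v-\big(c\cdot A-\min\{\lambda(c),0\}A_++\epsilon I\big)x\ ,\qquad c=c(x)\ .
\]
The matrix in parentheses is positive-definite, and equals $P_\epsilon(c)$ when $c\in\mathcal C'$.

If $W(s)=0$ for some $s\in B$, then $\lambda(c(s))>0$ by \eqref{eps}, so \eqref{H} holds with $\nu=0$. Otherwise the lemma gives \eqref{H} with $s\in S$ and $\nu>0$. In both cases $\nu(|x_j|_+^2-|s|_+^2)\le0$ for all $j$, and averaging \eqref{square} gives the contradiction \eqref{contradiction} again. Thus $y\in f(B)$.

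If $0<z=\varepsilon_{\max}^2<\infty$, we have just shown that $\sum p_jf(\theta x_j)\in f(B)$ for $0<\theta<1$, and we let $\theta\to1$. The case $z=0$ is trivial. If $\varepsilon_{\max}=\infty$, then $\F(f)$ is an increasing union of convex sets. \done

\section{Consequences for the joint numerical range}
\label{range}

Let $f$ be definite, with $m\le N$ and $z_{\max}=\infty$. Adding a scalar variable $\tau$, real or complex according to $\V$, gives the homogeneous map
\[
\mathsf f_i(x,\tau)=x^*A_ix-\bar\tau\,v_i^*x-\tau\,x^*v_i+f_i^0|\tau|^2\ ,\qquad
\mathsf f_{m+1}(x,\tau)=|\tau|^2\ .
\]
For $\tau\ne0$ we have $\mathsf f(x,\tau)=|\tau|^2\,(f(x/\tau),1)$. These values fill the cone
\[
K=\{\rho\,(y,1):\ \rho>0,\ y\in\F(f)\}\ ,
\]
which is convex by Proposition 2 and is dense in the image $\F(\mathsf f)$. Moreover,
\[
(c_+,1-z_0)\cdot\mathsf f(x,\tau)=|x-\tau x_0|_+^2+|\tau|^2\ ,
\]
so bounded sets have bounded preimages and $\F(\mathsf f)$ is closed. Hence $\F(\mathsf f)$ is the closure of $K$, and is convex.

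All affine sections of $\F(\mathsf f)$ are then convex. Setting a positive-definite combination of the $\mathsf f_i$ equal to $1$ gives the image of the corresponding unit sphere, that is, a joint numerical range. Imposing $y_{m+1}=0$ as well gives a joint numerical range of the matrices $A_i$ themselves. These are the two criteria of \cite[section 3.1]{Dym}.

\section{Flat Edges and $z_{\max}$}
\label{edges}

Let $f$ be definite. Applications, such as those to the Power Flow equations in \cite{Dym,DT}, use the set
\[
C_-=\{c:\ |c|=1,\ \ c\cdot A\succeq0,\ \ c\cdot A\not\succ0,\ \ (c\cdot A)x=c\cdot v\ \text{ is solvable}\}\ .
\]
For $c\in C_-$ the solutions $x$ are the minimizers of $c\cdot f$. Their image is called a flat edge in \cite{Dym}. The lowest level above $z_0$ reached by the flat edges is
\begin{equation}
\label{zedge}
z_{\rm edge}=\inf\{|x-x_0|_+^2:\ (c\cdot A)x=c\cdot v\ \text{ for some } c\in C_-\}\ .
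\end{equation}

\stmt{Proposition 2$'$} One has $z_{\rm edge}\le z_{\max}$. Consequently, for $m\le N$ the set $\F(f,c_+,z_{\rm edge})$ is convex, and $\F(f)$ is convex when $C_-$ is empty.

\cmt{Proof} Normalize as in section \ref{convexity}, and assume $z_{\max}<\infty$. Choose $\epsilon_k\to0^+$, $c^{(k)}\in\mathcal C$ and $x^{(k)}\in\V$ with
\[
P_{\epsilon_k}(c^{(k)})\,x^{(k)}=c^{(k)}\cdot v\ ,\qquad |x^{(k)}|_+^2\to z_{\max}\ .
\]
Along a subsequence $(c^{(k)},x^{(k)})$ converges to some $(c,x)$ with $c\in\mathcal C$. The vector $\mathbf c=c-\lambda(c)c_+$ is nonzero, the matrix $\mathbf c\cdot A$ is positive semi-definite and singular, and $(\mathbf c\cdot A)x=c\cdot v=\mathbf c\cdot v$. Thus $\mathbf c/|\mathbf c|\in C_-$ and $z_{\rm edge}\le|x|_+^2=z_{\max}$. The remaining claims follow by intersecting \eqref{main} with a half-space. \done

\cmt{Comment 4} Proposition 2$'$ of \cite{Dym} writes the contribution of $c\in C_-$ as $|(c\cdot A)^{-1}c\cdot v-x_0|_+^2$, with a pseudo-inverse. The pseudo-inverse has to select the solution nearest to $x_0$ in the norm $|\ |_+$, and the formula then becomes \eqref{zedge}. This reading agrees with the geometric descriptions in \cite[section 2.1]{Dym} and \cite{DT}. The Moore--Penrose inverse makes this selection in coordinates where $x_0=0$ and $A_+=I$. In other coordinates it can give a value that is too large, as section \ref{parabola} shows.

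\section{Examples}
\label{examples}

\subsection{Maps with $m>N$}
\label{dimension}

For the map $f(x)=(x,x^2)$ from $\R$ to $\R^2$, with $c_+=(0,1)$, the minimum in \eqref{zmax} is $1/(4\epsilon^2)$. So $z_{\max}=\infty$, although the image is a parabola.

This failure is general: if $m>N$ and $z_{\max}>0$, then $\F(f,c_+,z)$ is non-convex for every $0<z\le\infty$. To see this, normalize as in section \ref{convexity}. Since $z_{\max}>0$, we have $c\cdot v\ne0$ for all $c\in\mathcal C$, so $c\cdot v=0$ only when $c$ is a multiple of $c_+$. If $c\cdot f$ is constant on a ball, then $c\cdot v=0$ and $c\cdot A=0$, which forces $c=0$. Hence $\F(f,c_+,z)$ lies in no hyperplane, and if it were convex it would have an interior point. But a polynomial map $\R^N\to\R^m$ with $N<m$ has an image of measure zero.

\subsection{$\R^3\to\R^3$ example}
\label{parabola}

For $x=(\alpha,\beta,\gamma)$ let
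\[
f(x)=\big(\alpha,\ \ (\beta-1)^2+\gamma^2,\ \ (\alpha-1)^2+\beta^2+\gamma^2\big)\ ,\qquad c_+=(0,0,1)\ .
\]
Then $A_+=I$, $x_0=(1,0,0)$, $z_0=0$, and
\[
c\cdot A=\operatorname{diag}(c_3,\ c_2+c_3,\ c_2+c_3)\ ,\qquad c\cdot v=(c_3-c_1/2,\ c_2,\ 0)\ .
\]
Let $c\in C_-$. If $c_2+c_3=0$, solvability forces $c=0$, which is excluded. So $c_3=0$, and then $c=(0,1,0)$. The corresponding solutions are the points $(\alpha,1,0)$. Hence $z_{\rm edge}=1$, and $\F(f,c_+,1)$ is convex.

For $z>1$ the plane $y_2=0$ meets $\F(f,c_+,z)$ in the parabolic arc
\[
\{(\alpha,\ 0,\ (\alpha-1)^2+1):\ (\alpha-1)^2\le z-1\}\ ,
\]
which is not convex. Therefore $z_{\max}=1$, and Propositions 2 and 2$'$ are sharp for this map. The Moore--Penrose solution in the uncentered coordinates is $(0,1,0)$. It would give the value $2$, at which convexity has already been lost.

\end{document}
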